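# A counting proof of the greedy bound for integral submodular cover with submodular cost

Claude

*Autonomous unpublished manuscript*

**Abstract** Wan, Du, Pardalos and Wu proved that the greedy algorithm is a $\rho H(\gamma)$-approximation for minimum submodular cover when the potential function $f$ and the cost $c$ are polymatroid functions and $f$ is integer-valued. Here $\rho$ is the curvature of $c$, $\gamma$ is the largest value of $f$ on a singleton, and $H(\gamma)$ is the $\gamma$-th harmonic number. We prove this theorem by sorting one list of numbers and counting. The list has sum $\rho H(\gamma)$ times the optimum, and each greedy iteration is paid for by its own block of entries.

**Keywords** Greedy approximations · Submodular cover · Counting argument

## 1 Introduction

Let $E$ be a finite set. A real function $f$ on $2^E$ is a *polymatroid function* if $f(\emptyset)=0$, $f$ is increasing, and $f$ is submodular, that is,

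$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\qquad (X,Y\subseteq E).$$

Write $f(e)$ for $f(\{e\})$, and let

$$\Delta_e f(X)=f(X\cup\{e\})-f(X)$$

be the *marginal value* of $e$ at $X$. The definition gives $0\le\Delta_e f(Y)\le\Delta_e f(X)$ whenever $X\subseteq Y$.

Throughout, $f$ and $c$ are polymatroid functions on $2^E$, and $\gamma=\max_{e\in E}f(e)$. A set $S\subseteq E$ is a *cover* if $f(S)=f(E)$. The problem *Minimum Submodular Cover with Submodular Cost* asks for a cover of least cost $c(S)$. We denote this least cost by $opt$.

We need three standard inequalities. For every $X\subseteq E$, every $e\in E$ and every cover $S$,

$$\Delta_e f(X)\le f(e)\le\gamma, \tag{1}$$

$$f(E)-f(X)\le\sum_{e\in S}\Delta_e f(X), \tag{2}$$

$$c(X)\le\sum_{x\in X}c(x). \tag{3}$$

For (1), compare $X$ with $\emptyset$. For (2), add the elements of $S$ to $X$ one at a time. The value of $f$ rises to $f(E)$, and adding $e$ raises it by at most $\Delta_e f(X)$. For (3), build $X$ from $\emptyset$ in the same way, with $c$ in place of $f$.

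Table 1 gives the greedy algorithm GSC of [8]. We state its rule as minimizing the *price* $c(x)/\Delta_x f(X)$ instead of maximizing the reciprocal, so that zero costs need no separate treatment. Ties are broken arbitrarily. By (2) with $S=E$, the output is a cover.

**Table 1** The greedy algorithm

| Algorithm GSC |
|---|
| Start with $X=\emptyset$. |
| While some element has positive marginal value at $X$, add to $X$ such an element $x$ with least $c(x)/\Delta_x f(X)$. |
| Return $X$. |

Put $H(k)=\sum_{j=1}^k 1/j$. For linear $c$, the ratio $H(\gamma)$ was proved by Chvátal [3] for set cover. Wolsey [9] extended it to integer-valued polymatroid functions $f$ by linear programming duality. Wan, Du, Pardalos and Wu [8] replaced duality by a charging argument and allowed submodular $c$, obtaining the ratio $\rho H(\gamma)$ with the *curvature*

$$\rho=\min_{S:\ \text{min-cost cover}}\frac{\sum_{e\in S}c(e)}{c(S)}.$$

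If $opt=0$, every element of a minimum-cost cover has cost zero, and we set $\rho=1$. In all cases some cover $S$ satisfies $\sum_{e\in S}c(e)=\rho\cdot opt$.

Our proof borrows from two classical analyses of set cover. The quotients $c(e)/j$ are Chvátal's [3]. Bounding the price in terms of the amount still uncovered is the idea of the textbook proof of the weaker ratio $H(n)$, where $n$ is the size of the universe [7]. We join the two by ranking the quotients of all optimal elements in a single list, as in the Jefferson–D'Hondt method of apportionment [1]. We have not seen this step in earlier analyses of the algorithm. The paper contains:

1. A counting proof of the main theorem of [8], the ratio $\rho H(\gamma)$ for integer-valued $f$, and a refinement that comes with it.
2. For completeness, a condensed version of the proof in [8] of its second theorem. That theorem concerns real-valued $f$ when $f(E)\ge opt>0$ and all greedy prices are at most $1$.

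## 2 Integral submodular cover

We first prove the main theorem, and then compare the proof with earlier ones.

**Theorem 2.1** ([8]) *Let $f$ and $c$ be polymatroid functions, with $f$ integer-valued. Then the cover returned by GSC costs at most $\rho H(\gamma)\cdot opt$.*

*Proof* Take a cover $S$ with $\sum_{e\in S}c(e)=\rho\cdot opt$. List the numbers

$$c(e)/j\qquad(e\in S,\ 1\le j\le\gamma),$$

with repetitions, as $q_1\ge q_2\ge\cdots$. Their sum is $\rho H(\gamma)\cdot opt$.

Consider an iteration that adds $x$ to $X$. Let $r=f(E)-f(X)$ and $d=\Delta_x f(X)$, so that $1\le d\le r$. By the greedy rule,

$$\frac{c(x)}{d}\le\frac{c(e)}{j}\qquad\text{whenever } e\in S \text{ and } 1\le j\le\Delta_e f(X).$$

These pairs $(e,j)$ all occur in the list by (1), and there are at least $r$ of them by (2). Hence $q_r$ exists and $c(x)/d\le q_r$, which gives

$$c(x)\le d\,q_r\le q_r+q_{r-1}+\cdots+q_{r-d+1}.$$

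The next iteration has $r-d$ in place of $r$, so no entry is used twice. By (3), the output therefore costs at most the sum of the list. □

For example, let $\gamma=3$ and let $S$ have two elements, of costs $6$ and $4$. The list is $6,4,3,2,2,\frac43$. If $f(E)=5$ and the successive greedy gains are $2,1,2$, then the three iterations are paid for by $q_5+q_4$, by $q_3$, and by $q_2+q_1$.

The same proof gives a finer bound.

**Corollary 2.2** *Under the hypotheses of Theorem 2.1, let $S$ be any cover. Then the cover returned by GSC costs at most the sum of the $f(E)$ largest of the numbers $c(e)/j$ $(e\in S,\ 1\le j\le f(e))$, counted with repetitions.*

*Proof* By (1), every pair $(e,j)$ counted above has $j\le f(e)$, so the argument applies to this list. It uses only the entries $q_1,\dots,q_{f(E)}$. □

Next, we indicate which steps of the earlier arguments have been removed.

*Duality and charging.* Wolsey [9] and Wan et al. [8] first show that the greedy prices never decrease. Wolsey then builds a dual solution from the differences of successive prices. Wan et al. charge each $e\in S$ for the drops in its marginal value, and sum by parts twice to show that the charges pay for the greedy solution. Both must also bound, for each $e$, a sum over all iterations by $H(\gamma)c(e)$. The charging argument was later adapted to approximate oracles in [4].

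*Allocation.* Summation by parts can be avoided by dividing the uncovered amount into shares, one for each element of $S$, that shrink as the algorithm runs. Chuzhoy and Naor [2] do this for set cover with hard capacities (see also [6]). For general $f$, one can order $S$ as $e_1,\dots,e_s$ and give $e_i$ the share $\Delta_{e_i}f(X\cup\{e_1,\dots,e_{i-1}\})$. The drops in these shares are conditional mutual coverages in the sense of Gupta and Levin [5]. This route still has to construct the shares, show that they add up correctly and decrease, and make the harmonic estimate for each $e_i$.

*Thresholds.* Closest in spirit are analyses that bound, for each price level, the amount covered above that level, and then sum over the levels. An instance is [10, Sect. 4.3], which obtains a logarithmic ratio, up to a constant factor, for dynamic set cover. Ranking the quotients makes the sum over levels unnecessary and gives the exact constant.

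The proof of Theorem 2.1 never compares the prices or marginal values of two iterations, and it follows no element of $S$ through the run. It needs no harmonic estimate, because $H(\gamma)$ enters as the exact sum $1+\frac12+\cdots+\frac1\gamma$. Submodularity is used only through (1)–(3), all three of which are also used in [8].

## 3 Fractional submodular cover

For real-valued $f$, a nonincreasing function takes the place of the sorted list. The estimates in this section are those of [8]. We only collect them into one integral, which avoids splitting an iteration into two parts.

**Theorem 3.1** ([8]) *Let $f$ and $c$ be polymatroid functions with $f(E)\ge opt>0$. Suppose that $\Delta_x f(X)\ge c(x)$ whenever GSC adds $x$ to $X$. Then the cover returned by GSC costs at most $\bigl(1+\rho\ln(f(E)/opt)\bigr)\cdot opt$.*

*Proof* Take a cover $S$ with $\sum_{e\in S}c(e)=\rho\cdot opt$, and put $q(t)=\min\{1,\rho\cdot opt/t\}$ for $t>0$. Consider an iteration that adds $x$ to $X$, and let $r=f(E)-f(X)$ and $d=\Delta_x f(X)$.

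The greedy rule gives $c(x)\,\Delta_e f(X)\le d\,c(e)$ for every $e\in S$. Summing over $S$ and applying (2), we get $c(x)\,r\le d\,\rho\cdot opt$. Also $c(x)\le d$ by hypothesis. Since $q$ is nonincreasing,

$$c(x)\le d\,q(r)\le\int_{r-d}^{r}q(t)\,dt.$$

The intervals $(r-d,r]$ of the iterations partition $(0,f(E)]$. By (3), the output costs at most

$$\int_0^{f(E)}q(t)\,dt\le opt+\int_{opt}^{f(E)}\frac{\rho\cdot opt}{t}\,dt=\left(1+\rho\ln\frac{f(E)}{opt}\right)opt. \qquad\square$$
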